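\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The Query Complexity of Outlier-Robust Optimization\\ under Subset Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $m$ smooth loss functions, a fraction $\beta$ of which are corrupted. The others are convex and vanish at a common point, and any $r$ of them have a strongly convex average, with condition number $\kappa$. Quantile-based loss filtering is known to find this point when $\beta\lesssim1/\kappa$, but the point is identifiable whenever $r\le(1-2\beta)m$. We ask what it costs to find it between these two limits, and how the cost depends on the threshold $r$. Up to factors polynomial in $m$ and $\kappa$, the number of loss and gradient evaluations that is necessary and sufficient is
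\[
\exp\Bigl(\Theta\Bigl(\min\Bigl\{\beta r,\ \frac{\beta^2\kappa}{\ln(m/r)}\Bigr\}\Bigr)\Bigr).
\]
Given any fixed relative margin from the identifiability limit, this holds for all $r\le m/2$, and for larger $r$ whenever the second term is the smaller one. The upper bound is deterministic, dimension-free, and allows arbitrary outliers. The lower bound is unconditional, covers all randomized algorithms, and uses only convex, smooth, nonnegative outliers.
\end{abstract}

\section{Introduction}

In finite-sum optimization with corrupted data, we can evaluate functions $f_1,\dots,f_m$ on $\R^n$ and their gradients. An unknown set $O$ of $s=\beta m$ indices consists of outliers. The target is the minimizer $x^*$ of
\[
F_G(x):=\frac1{|G|}\sum_{i\in G}f_i(x),\qquad G:=[m]\setminus O.
\]
Haddock, Ma and Rebrova \cite{HMR} analyze Quantile-$k$-Loss SGD (Q$k$L-SGD) for this problem. They assume that the good components are convex, smooth and zero at $x^*$. They also assume \emph{subset strong convexity}: the average of any $r$ good components is $\mu$-strongly convex. If all components have smoothness constant $L$ and $\kappa=L/\mu$, the structural condition in their linear convergence theorem forces $\beta<1/\kappa$. They note that the quantitative conditions of that theorem fail in most of their experiments.

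The model itself tolerates much more. If $r\le m-2s$, then any two candidates for $G$ share $r$ indices, so they have the same minimizer, whatever $\kappa$ is. Subset strong convexity therefore describes a large range of well-posed problems, and it enters through two numbers, $r$ and $\kappa$. This suggests a question about the model rather than about one method:
\begin{quote}
\emph{How many evaluations does it take to find $x^*$, and at what rate can a lower threshold $r$ be traded for a worse condition number $\kappa$?}
\end{quote}
Two elementary strategies give upper bounds. Guessing a clean $r$-subset takes $e^{O(\beta r)}$ attempts when $r\le m/2$. Restarting SGD until a whole run avoids the outliers takes $e^{O(\beta\kappa\log(2\kappa))}$ attempts. We show that the second exponent should be replaced by
\[
\cE:=\frac{\beta^2\kappa}{\ln(m/r)},
\]
and that no further improvement is possible. For large $m$ and small $\beta$, the exponent is thus of order $\beta\kappa$ at $r=m-3s$, and of order $\beta^2\kappa$ at $r=m/2$. Below that, lowering the threshold helps only logarithmically, until guessing a clean subset becomes the best strategy.

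Our contributions are the following.
\begin{itemize}
\item \textbf{A deterministic upper bound.} We give a method that halves the distance bound to $x^*$ with $\mathrm{poly}(m,\kappa)\,e^{O(\cE)}$ queries, in any dimension and for any behavior of the outliers (Theorem~\ref{thm:upper}). Its query points come from a variational reweighting of the possible good sets (Lemma~\ref{lem:reweight}).

\item \textbf{A matching lower bound.} Every randomized algorithm needs $e^{\Omega(\min\{\beta r,\cE\})}$ queries, up to a constant factor, on instances satisfying all the model assumptions of \cite{HMR} (Theorem~\ref{thm:lower}). The two bounds determine the exponent jointly in $\beta$, $\kappa$ and $r$ (Corollary~\ref{cor:tight}).

\item \textbf{A running-time guarantee.} The first method saves queries but not computation. A search that clips losses at a quantile and occasionally reverses a step attains the exponent $\cE$ in running time, up to logarithmic factors (Theorem~\ref{thm:time}).
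\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:time} prove the three theorems. Section~\ref{sec:conclusion} lists what remains open.

\subsection{Background and related work}\label{sec:related}

\paragraph{Redundancy and Byzantine optimization.}
Gupta and Vaidya \cite{GV} identified redundancy among $m-2s$ components as the condition for exact recovery; their gradient filter needs a corrupted fraction of order $1/\kappa$. Allouah et al.\ \cite{AGGPR} prove a breakdown point under bounded gradient dissimilarity. Their obstruction is a failure of identifiability. Our hard instances have a unique solution, and the difficulty lies in locating it.

\paragraph{Robust regression.}
Guessing a clean subset is the idea of RANSAC \cite{FB}, and the $\beta r$ branch of our upper bound is just that idea. For robust linear regression with few samples, Adil et al.\ \cite{ABCS} give lower bounds against low-degree tests that couple the corruption rate with the condition number. We work with general convex components in the oracle model \cite{NY}, where lower bounds apply to all algorithms.

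\paragraph{Tools.}
Our first method runs one perceptron-type learner per hypothesis and combines them as in the weighted majority algorithm \cite{LW}. Lemma~\ref{lem:reweight} is in the spirit of dimension-free Helly and Tverberg theorems \cite{ABMT}. Its second-variation step is the classical computation relating hypercontractivity to maximal correlation \cite{AG}. Hiding a random vertex behind a convex body is a standard device in oracle lower bounds; see \cite{BGKKLS}.

\bigskip
Two lines of work are closest to ours.

\paragraph{Quantile-based loss filtering.}
Q$k$L-SGD \cite{HMR} generalizes min-$k$-loss SGD \cite{SWS} and quantile Kaczmarz methods \cite{HNRS}. We take our model from \cite{HMR}. Our $r$ and $\mu$ correspond to their $\tau$ and $\mu^*$, and their sampling assumption implies $\tau<m-2s$. That paper gives sufficient conditions for one family of methods and no lower bounds.

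\paragraph{Halfspaces with a margin.}
A good component provides a separating hyperplane whose relative margin is typically $\gamma\gtrsim\kappa^{-1/2}$, so there is an analogy with learning margin halfspaces. There, Long and Servedio \cite{LS} tolerate malicious noise of rate $\gamma\sqrt{\log(1/\gamma)}$ in polynomial time. Diakonikolas, Kane and Manurangsi \cite{DKM} obtain approximation ratio $A$ in time exponential in $\widetilde O(1/(A\gamma)^2)$ by guessing a few corrections to an average. Theorem~\ref{thm:time} adapts this guessing idea. Their hardness results are conditional, and their setting has no counterpart of the threshold $r$.

\bigskip
To our knowledge, the exponent $\cE$ has not appeared before as either an upper or a lower bound.

\subsection{Notation}

For nonempty $S\subseteq[m]$, $F_S$ is the average of $f_i$ over $i\in S$. We write $\|\cdot\|$ for the Euclidean norm, $u_+=\max\{u,0\}$ and $\ell=\ln(m/r)$. Balls are closed. The letters $c,C$ denote positive absolute constants, and $C_\delta$ depends only on $\delta$; their values may change from line to line. A \emph{hypothesis} is a set $H\subseteq[m]$ of size $m-s$, and $\cH$ is the family of all hypotheses.

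\section{Framework: queries to a corrupted finite sum}\label{sec:model}

\begin{assump}\label{as:regime}
\textbf{(Corruption regime.)} We have $s\ge1$ and $1\le r\le m-(2+\delta)s$ for some $\delta\in(0,1]$.
\end{assump}

\begin{assump}\label{as:model}
\textbf{(Model setting.)} There are $G\in\cH$ and $x^*\in\R^n$ with the following properties.
\begin{enumerate}[label=\Roman*.]
\item \textbf{Good components.} For $i\in G$, the function $f_i$ is convex with $L$-Lipschitz gradient, $f_i(x^*)=0$ and $\nabla f_i(x^*)=0$.
\item \textbf{Subset strong convexity.} For all $S\subseteq G$ with $|S|\ge r$, the average $F_S$ is $(L/\kappa)$-strongly convex, where $\kappa\ge1$.
\end{enumerate}
\end{assump}

Assumption~\ref{as:regime} is nearly necessary. Take $s$ copies of $(x-1)^2/2$, $s$ copies of $(x+1)^2/2$, and $m-2s$ zero functions. If $r>m-2s$ and $\kappa\ge m$, then Assumption~\ref{as:model} holds with both $x^*=1$ and $x^*=-1$.

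A \emph{query} is a pair $(i,x)$, and its answer is $(f_i(x),\nabla f_i(x))$. An algorithm knows $m,s,r,L,\kappa$, a point $x_0$, and a bound $R\ge\|x_0-x^*\|$. By translating and scaling we may take
\[
x_0=0,\qquad R=1,\qquad L=1,
\]
and we do so in all proofs. Let $\mathsf Q$ be the least number of queries with which a randomized algorithm can output a point within $R/4$ of $x^*$ with probability at least $1/2$, on every instance in every dimension.

Put $a_i(y):=\sqrt{2f_i(y)_+}$. Let $e_i(y):=\nabla f_i(y)/\|\nabla f_i(y)\|$, or a fixed unit vector if the gradient is zero. A query at $(i,y)$ determines the halfspace
\[
K_i(y):=\{z:\ip{e_i(y)}{y-z}\ge a_i(y)\}.
\]

\begin{lem}\label{lem:basic}
Under Assumption~\ref{as:model}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For $i\in G$, the function $a_i$ is $1$-Lipschitz.
\item If $i\in G$ and $a_i(y)>0$, then $x^*\in K_i(y)$.
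\item If $w\in[0,1]^G$ and $X:=\sum_{i\in G}w_i\ge r$, then $\sum_{i\in G}w_ia_i(y)^2\ge X\|y-x^*\|^2/\kappa$.
\end{enumerate}
\end{lem}

\begin{proof}
A convex function with $1$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{Nes}
\[
f(z)\ge f(y)+\ip{\nabla f(y)}{z-y}+\tfrac12\|\nabla f(z)-\nabla f(y)\|^2 .
\]
Taking $y=x^*$ gives $\|\nabla f_i\|\le a_i$. Smoothness then gives $2f_i(z)\le(a_i(y)+\|z-y\|)^2$, which is (i). Taking $z=x^*$ gives
\[
\ip{\nabla f_i(y)}{y-x^*}\ge\tfrac12a_i(y)^2+\tfrac12\|\nabla f_i(y)\|^2\ge a_i(y)\|\nabla f_i(y)\|.
\]
If $a_i(y)>0$, the first inequality shows that the gradient is nonzero, and (ii) follows.

For (iii), the numbers $rw_i/X$ lie in $[0,1]$ and sum to $r$. So $\sum_i(rw_i/X)a_i(y)^2$ is at least the sum of the $r$ smallest values $a_i(y)^2$ over $G$. That sum equals $2rF_S(y)$ for some $r$-subset $S\subseteq G$, and $2F_S(y)\ge\|y-x^*\|^2/\kappa$.
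\end{proof}

Set $\epsilon_0:=1/(2\sqrt\kappa)$. We say that $y$ \emph{passes the quantile test} if $a_i(y)\le\epsilon_0$ for at least $m-s$ indices. At least $m-2s\ge r$ of these indices are then good. By Lemma~\ref{lem:basic}(i) and (iii),
\begin{equation}\label{eq:test}
\|y-x^*\|\le\epsilon_0\quad\Longrightarrow\quad y\text{ passes}\quad\Longrightarrow\quad\|y-x^*\|\le\tfrac12 .
\end{equation}

\subsection{Analysis of the upper bound}\label{sec:upper}

\begin{thm}\label{thm:upper}
Under Assumptions~\ref{as:regime} and~\ref{as:model}, for every $\epsilon\in(0,R)$, a deterministic algorithm finds a point within $\epsilon$ of $x^*$ using at most
\[
(m\kappa)^{C_\delta}\exp\Bigl(\min\Bigl\{\frac{C}{\delta^2}\cdot\frac{\beta^2\kappa}{\ln(m/r)},\ \frac{2sr}{m-r}\Bigr\}\Bigr)\Bigl\lceil\log_2\frac R\epsilon\Bigr\rceil
\]
queries. The answers for $i\in O$ may be arbitrary.
\end{thm}

The method keeps an estimate $z_H$ of $x^*$ for every hypothesis $H$. It queries component $i$ at an average $c_i$ of estimates whose hypotheses contain $i$. A large loss at $c_i$ refutes some of those estimates. If instead all the losses are small and the points $c_i$ are close together, then subset strong convexity locates $x^*$. The following lemma shows that a mild reweighting brings the points $c_i$ together.

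\begin{lem}[Reweighting]\label{lem:reweight}
Suppose Assumption~\ref{as:regime} holds. Let $\pi$ be a probability measure on $\cH$, and let the points $z_H$ with $\pi(H)>0$ lie in a ball of radius $\rho$. Then there are a point $x$, a set $I\subseteq[m]$, and, for each $i\in I$, a weight $w_i\in[0,1]$ and a probability measure $\nu_i$ on $\{H:i\in H\}$, such that the following hold with $c_i:=\E_{\nu_i}z_H$.
\begin{enumerate}[label=(\alph*)]
\item $\nu_i\le M\pi$ for all $i\in I$, where $M:=(4m^2/\delta)\exp(10^6\cE/\delta^2)$.
\item With $\pi$-probability at least $\delta/50$, the hypothesis $H$ satisfies
\begin{equation}\label{eq:witness}
\sum_{i\in H\cap I}w_i\ge r
\qquad\text{and}\qquad
\sum_{i\in H\cap I}w_i\|c_i-x\|^2\le\frac{\rho^2}{64\kappa}\sum_{i\in H\cap I}w_i .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Step 1 (A variational problem).}
Let $b:=1-\beta\in(\frac12,1)$ and define $\lambda$ by $r=mb^\lambda$. Since $b^{2+\delta}\ge1-(2+\delta)\beta\ge r/m$, we have $\lambda\ge2+\delta$. Set
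\[
\alpha:=\frac\lambda2-\frac\delta4,\qquad\theta:=\frac{\delta(\alpha-1)}{6400\,\kappa}.
\]
From $2+\delta/2\le\lambda(1-\delta/6)$ and $\ln(1/b)\le2\beta$ we get
\begin{equation}\label{eq:alpha}
\alpha-1\ge\frac{\lambda\delta}{12}\ge\frac{\delta\ell}{24\beta}>0.
\end{equation}
Let $\pi_i:=\pi(\{H:i\in H\})$; these numbers have average $b$. For a function $g\ge0$ on the support of $\pi$, define
\[
u_i(g):=\E_\pi[g\,\mathbf 1_{i\in H}],\qquad\Psi(g):=\sum_{i=1}^m\bigl(\pi_iu_i(g)\bigr)^\alpha .
\]
By compactness, $\Psi$ has a maximizer $g$ subject to $\E_\pi g^{1+\theta}=1$. From now on $u_i$ and $\Psi$ denote the values at this $g$. Note that $u_i\le\E_\pi g\le1$. Comparison with the constant function $1$ and Jensen's inequality give the first bound below, and H\"older's inequality then gives the second:
\begin{equation}\label{eq:holder}
\Psi\ge mb^{2\alpha}\ge r,\qquad
\sum_i(\pi_iu_i)^{\alpha-1}\le m^{1/\alpha}\Psi^{1-1/\alpha}\le b^{-2}\Psi .
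\end{equation}
By homogeneity, every $\tilde g\ge0$ satisfies
\begin{equation}\label{eq:max}
\Psi(\tilde g)\le\Psi\cdot\bigl(\E_\pi\tilde g^{1+\theta}\bigr)^{\alpha/(1+\theta)},
\end{equation}
with equality at $\tilde g=g$. We now define
\[
x:=\E_\pi[g^{1+\theta}z_H],\qquad
I:=\Bigl\{i:u_i\ge\frac\delta{4m^2}\Bigr\},\qquad
w_i:=\pi_i^{\alpha-1}u_i^\alpha,\qquad
\nu_i:=\frac{g\,\mathbf 1_{i\in H}}{u_i}\,\pi .
\]
Here $w_i$ is defined for all $i$, and $\nu_i$ and $c_i$ are defined whenever $u_i>0$.

\textbf{Step 2 (First variation).}
If $g(H)>0$, the two sides of \eqref{eq:max} have equal derivatives in the coordinate $\tilde g(H)$ at $g$. Together with \eqref{eq:holder}, this gives
\[
g(H)^\theta\,\Psi=\sum_{i\in H}\pi_i^\alpha u_i^{\alpha-1}\le b^{-2}\Psi .
\]
Hence $g\le e^{4\beta/\theta}\le\exp(10^6\cE/\delta^2)$ by \eqref{eq:alpha}. This proves (a).

\textbf{Step 3 (Second variation).}
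Let $\phi(H)$ be one coordinate of $z_H-x$, and let $d_i$ be the same coordinate of $c_i-x$ (zero if $u_i=0$). Then $\E_\pi[g^{1+\theta}\phi]=0$. For small $|t|$, inequality \eqref{eq:max} with $\tilde g=g(1+t\phi)$ reads
\[
\sum_i(\pi_iu_i)^\alpha(1+td_i)^\alpha\le\Psi\Bigl(1+\frac{\alpha\theta t^2}2\,\E_\pi[g^{1+\theta}\phi^2]+O(|t|^3)\Bigr).
\]
Average over $\pm t$, compare the terms of order $t^2$, and sum over coordinates. The probability measure $g^{1+\theta}\pi$ gives $z_H$ total variance at most $\rho^2$, so
\begin{equation}\label{eq:second}
\sum_{i:\,u_i>0}(\pi_iu_i)^\alpha\|c_i-x\|^2\le\frac{\theta}{\alpha-1}\Psi\rho^2=\frac{\delta\Psi\rho^2}{6400\,\kappa}.
\end{equation}

\textbf{Step 4 (Typical hypotheses).}
Let $X(H):=\sum_{i\in H}w_i$. Then $\E_\pi X=\Psi$, and \eqref{eq:holder} gives $X\le b^{-2}\Psi\le(1+6\beta)\Psi$. Therefore
\[
\pi\bigl(X\ge(1-\delta\beta/4)\Psi\bigr)\ge\frac{\delta\beta/4}{6\beta+\delta\beta/4}\ge\frac\delta{25}.
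\]
On this event, the bounds $1-\delta\beta/4\ge b^{\delta/4}$ and $\beta\ge1/m$ give
\[
X\ge mb^{2\alpha+\delta/4}=rb^{-\delta/4}\ge r\Bigl(1+\frac{\delta\beta}4\Bigr)\ge r+\frac\delta{4m}.
\]
Also $X\ge7\Psi/8$ and $\Psi\ge1$. Since $w_i\le u_i$, the indices outside $I$ have total weight at most $\delta/(4m)$. So on this event $\sum_{i\in H\cap I}w_i\ge\max\{r,\Psi/2\}$.

Finally, let $Y(H):=\sum_{i\in H\cap I}w_i\|c_i-x\|^2$. Its mean is at most the left side of \eqref{eq:second}. By Markov's inequality, $Y>\Psi\rho^2/(128\kappa)$ has probability at most $\delta/50$. Removing this event proves (b).
\end{proof}

Algorithm~\ref{alg:main} applies the lemma at a scale where the estimates are not concentrated. Its parameters are
\[
J:=\lceil\log_2(4\sqrt\kappa)\rceil,\qquad\zeta:=\frac1{64\kappa},
\qquad\text{so that}\qquad
8\sqrt\kappa\,\zeta\le2^{-J}\le\frac{\epsilon_0}2 .
\]

\begin{algorithm}[ht]
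\caption{Halving the distance bound}\label{alg:main}
\begin{algorithmic}[1]
\STATE Give each $H\in\cH$ the estimate $z_H=0$ and the mass $W_H=1$
\LOOP
\STATE Take the largest $j\in\{0,\dots,J\}$ for which some ball $\mathcal B$ of radius $\rho=2^{-j}$ is such that $\{H:z_H\in\mathcal B\}$ has at least a fraction $(\delta/100)^j$ of the total mass
\IF{$j=J$}
\STATE Query all components at the center $y$ of $\mathcal B$; \textbf{return} $y$ if it passes the quantile test
\STATE (A) For each $H$, choose $i\in H$ with $a_i(y)>\epsilon_0$ and assign $K_H=K_i(y)$
\ELSE
\STATE Let $\pi$ be the normalized mass on $\{H:z_H\in\mathcal B\}$ and apply Lemma~\ref{lem:reweight}
\STATE Query $(i,c_i)$ for all $i\in I$
\STATE (B) If some $a_i(c_i)>\zeta$, fix one such $i$ and assign $K_H=K_i(c_i)$ to all $H\ni i$
\STATE (C) Otherwise assign $K_H=\{z:\|z-x\|\le\rho/4\}$ to all $H$ satisfying \eqref{eq:witness}
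\ENDIF
\STATE \emph{Update} each $H$ that was assigned a set in this round with $\dist(z_H,K_H)\ge\zeta/2$: project $z_H$ onto $K_H$, then onto the unit ball, and halve $W_H$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The choice $j=0$ is always available, since all estimates stay in the unit ball. In case (A), a failed test gives $s+1$ indices with $a_i(y)>\epsilon_0$, and every hypothesis contains one of them.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to find a point within $1/2$ of $x^*$, since we can then rescale and repeat. By \eqref{eq:test}, any output of Algorithm~\ref{alg:main} is such a point.

\textbf{Step 1 (The true hypothesis is rarely updated).}
Whenever $K_G$ is assigned, it contains $x^*$. In cases (A) and (B) this is Lemma~\ref{lem:basic}(ii). In case (C), Lemma~\ref{lem:basic}(i) gives $a_i(x)\le\zeta+\|c_i-x\|$ for $i\in G\cap I$. Lemma~\ref{lem:basic}(iii), Minkowski's inequality and \eqref{eq:witness} then give
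\[
\|x-x^*\|\le\sqrt\kappa\Bigl(\zeta+\frac\rho{8\sqrt\kappa}\Bigr)\le\frac\rho4 .
\]
Each update of $G$ thus decreases $\|z_G-x^*\|^2$ by at least $\zeta^2/4$. It follows that $W_G\ge2^{-4/\zeta^2}$ at all times.

\textbf{Step 2 (Each round updates enough mass).}
In case (A), every $H$ with $z_H\in\mathcal B$ has $\dist(z_H,K_H)\ge\epsilon_0-2^{-J}\ge\zeta/2$ and is updated.

In case (B), the variable $\xi=\ip{e_i(c_i)}{z_H-c_i}$ is at most $2$ and has mean zero under $\nu_i$. Hence
\[
\nu_i(\xi\ge-\zeta/2)\ge\frac{\zeta/2}{2+\zeta/2}\ge\frac\zeta5 .
\]
These hypotheses contain $i$ and have $\dist(z_H,K_i(c_i))\ge\zeta/2$. By Lemma~\ref{lem:reweight}(a), their $\pi$-measure is at least $\zeta/(5M)$.

In case (C), maximality of $j$ gives $\pi(\|z_H-x\|\le\rho/2)<\delta/100$. By Lemma~\ref{lem:reweight}(b), a set of $\pi$-measure at least $\delta/100$ satisfies both \eqref{eq:witness} and $\dist(z_H,K_H)\ge\rho/4\ge\zeta/2$.

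In every case the updated hypotheses carry at least the fraction
\[
p:=\Bigl(\frac\delta{100}\Bigr)^J\frac\zeta{5M}\ \ge\ (m\kappa)^{-C_\delta}\exp(-10^6\cE/\delta^2)
\]
of the total mass.

\textbf{Step 3 (Counting rounds).}
The total mass starts below $2^m$, and each round that does not return multiplies it by at most $1-p/2$. By Step 1, there are at most $1+2(m+4/\zeta^2)/p$ rounds. Each uses at most $m$ queries. This proves the bound with the first term of the minimum.

\textbf{Step 4 (Small thresholds).}
A uniformly random $r$-subset of $[m]$ avoids a given $s$-set with probability at least $(1-\frac s{m-r})^r\ge e^{-2sr/(m-r)}$. By a union bound over the at most $2^m$ choices of $O$, there is a fixed family of $\lceil me^{2sr/(m-r)}\rceil$ such subsets that always includes a clean one. For each member $S$, run $\lceil\kappa\ln(4\kappa)\rceil$ steps of gradient descent on $F_S$ with unit step size, and test the result. For clean $S$, each step multiplies the squared error by at most $1-1/\kappa$, so the result is within $\epsilon_0$ of $x^*$. By \eqref{eq:test}, this proves the bound with the second term.
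\end{proof}

\subsection{Analysis of the lower bound}\label{sec:lower}

\begin{thm}\label{thm:lower}
For all $s\ge1$, $1\le r\le m-2s$ and $\kappa\ge1$,
\[
\mathsf Q+1\ \ge\ \frac18\exp\Bigl(c\min\Bigl\{\beta r,\ \frac{\beta^2\kappa}{\ln(m/r)}\Bigr\}\Bigr).
\]
This holds even if all $m$ components are convex, nonnegative and $L$-smooth, and even if one query returns the values and gradients of all components at the queried point.
\end{thm}

We first describe the instances for $r\le m/2$. Let $D$ be an integer with $1\le D\le\beta r/22$, and set
\[
t:=\lceil\ln(2em/r)\rceil,\quad N:=\lceil10t/\beta\rceil,\quad n:=DN,\quad
\sigma:=\sqrt{D(1-1/N)},\quad\gamma:=\frac{\sqrt t}{40N\sqrt D}.
\]
Since $N\le11t/\beta$, we have $n\le tr/2$. The solution will encode a sparse set of coordinates, and component $i$ will assert that this set avoids $t$ prescribed coordinates $S_i$.

\begin{lem}\label{lem:design}
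There are $t$-element sets $S_1,\dots,S_m\subseteq[n]$ such that, for every $U\subseteq[n]$ with $|U|\le n/500$, fewer than $r/2$ indices $i$ have $|S_i\cap U|\ge t/2$.
\end{lem}

\begin{proof}
Choose the sets independently and uniformly. For fixed $U$ and $i$, the event $|S_i\cap U|\ge t/2$ has probability at most $2^t500^{-t/2}\le e^{-2t}$. With $k=\lceil r/2\rceil$, the conclusion fails with probability at most
\[
2^n(em/k)^ke^{-2tk}\le2^ne^{-tk}\le2^ne^{-n}<1.\qedhere
\]
\end{proof}

Fix such sets. Split $[n]$ into $D$ blocks of size $N$, and let $Z$ contain one uniformly random coordinate from each block, independently. Define
\[
x^*:=\frac{\mathbf 1_Z-\mathbf 1/N}\sigma,\qquad
P^0:=\Bigl\{x:\|x\|\le\frac12,\ \|x\|_1\le\frac D{1000\,\sigma}\Bigr\},\qquad
P:=\operatorname{conv}(P^0\cup\{x^*\}).
\]
Then $\|x^*\|=1$. Call $i$ \emph{compatible} if $S_i\cap Z=\emptyset$. Let $A_i(x)$ be the Euclidean norm of the restriction of $x+\mathbf 1/(N\sigma)$ to $S_i$, so that $A_i(x^*)=0$ for compatible $i$. The functions
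\[
\psi_i^0:=\sqrt{A_i^2+\dist(\cdot,P^0)^2},\qquad\psi_i:=\sqrt{A_i^2+\dist(\cdot,P)^2}
\]
are convex and $\sqrt2$-Lipschitz.

To obtain strong convexity we add curvature in a way that depends on $x^*$ only near $x^*$. Let $\varphi(x):=\sqrt{1+\|x\|^2}-\sqrt2$. It is convex, $1$-Lipschitz and zero at $x^*$, and
\begin{equation}\label{eq:phi}
\sqrt{1+\|x\|^2}\;\nabla^2\varphi=\mathrm{Id}-\nabla\varphi\,\nabla\varphi^\top .
\end{equation}
Fix a smooth function $\omega$ with $\omega(u)=u$ on $[0,\frac18]$ and $\omega=0$ on $[\frac14,\infty)$. Put
\[
\tilde\varphi(x):=\varphi(x)+c_0\,\omega(\|x-x^*\|).
\]
On the annulus $\frac18\le\|x-x^*\|\le\frac14$, the Hessian of $\omega(\|x-x^*\|)$ has operator norm at most $C$, and $\nabla^2\varphi\succeq c\,\mathrm{Id}$. So for a small absolute constant $c_0\in(0,1)$, the function $\tilde\varphi$ is convex and $2$-Lipschitz. Now define
\begin{align*}
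f_i^0&:=(\psi_i^0+\gamma\varphi)_+^2+(\psi_i^0+2\gamma\varphi)_+^2+(\psi_i^0+\gamma\varphi)_+^2,\\
f_i&:=(\psi_i+\gamma\varphi)_+^2+(\psi_i+2\gamma\varphi)_+^2+(\psi_i+\gamma\tilde\varphi)_+^2\quad\text{for compatible }i,
\end{align*}
and $f_i:=f_i^0$ for the other indices. The family $(f_i^0)$ does not depend on $Z$.

\begin{lem}\label{lem:smooth}
Each $f_i$ is convex and nonnegative with $C$-Lipschitz gradient. For compatible $i$, both $f_i$ and $\nabla f_i$ vanish at $x^*$.
\end{lem}

\begin{proof}
Only smoothness needs an argument. Consider a summand $h_+^2$ of a compatible component, where $h=\psi_i+\gamma\chi$ and $\chi\in\{\varphi,2\varphi,\tilde\varphi\}$. The convex function $\chi$ is nonpositive on $P^0$ and at $x^*$, hence on $P$. So $\chi\le2\dist(\cdot,P)\le2\psi_i$ and $h\le3\psi_i$. Also $h$ is $4$-Lipschitz, with $h(0)\le1$ and $h(x^*)=0$.

On the open set $\{h>0\}$ we therefore have $\psi_i>0$ and $x\ne x^*$, so $\nabla h$ is locally Lipschitz there. Almost everywhere on this set,
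\begin{equation}\label{eq:hess}
\nabla^2(h^2)=2\nabla h\nabla h^\top+2h\nabla^2\psi_i+2\gamma h\nabla^2\chi .
\end{equation}
The first term is bounded. The second is bounded because $\psi_i^2$ has $4$-Lipschitz gradient, which gives $\|\nabla^2\psi_i\|\le2/\psi_i$. For the third, combine $h\le5\sqrt{1+\|x\|^2}$ with \eqref{eq:phi}, and $h\le4\|x-x^*\|$ with $\|\nabla^2(\tilde\varphi-\varphi)\|\le C/\|x-x^*\|$.

The gradient of $h_+^2$ is continuous and vanishes outside $\{h>0\}$, so it is $C$-Lipschitz along every segment. The same argument, with $P^0$ in place of $P$ and without $\tilde\varphi$, applies to $f_i^0$.
\end{proof}

\begin{lem}\label{lem:strong}
If $S$ is a set of at least $r$ compatible indices, then $F_S$ is $c\gamma^2$-strongly convex on $\R^n$.
\end{lem}

\begin{proof}
Fix $x\ne x^*$ and put $\rho=\|x-x^*\|$. Write the projection of $x$ onto $P$ as $x'=(1-\lambda)x^*+\lambda y$, with $y\in P^0$ and $\lambda\in[0,1]$. The $\ell_1$ constraint in $P^0$ shows that $U=\{j:y_j\le-1/(2N\sigma)\}$ has at most $n/500$ elements. By Lemma~\ref{lem:design}, at least half of the indices $i\in S$ have $|S_i\setminus U|\ge t/2$. Fix such an $i$.

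For $j\notin U$ we have $x'_j+1/(N\sigma)\ge\lambda/(2N\sigma)$. Since $\|x'-x^*\|\le3\lambda/2$,
\[
A_i(x')\ge\frac{\lambda\sqrt{t/2}}{2N\sqrt D}\ge9\gamma\|x'-x^*\| .
\]
Consequently
\[
\sqrt5\,\psi_i(x)\ge A_i(x)+2\|x-x'\|\ge A_i(x')+\|x-x'\|\ge9\gamma\rho,
\]
so $\psi_i(x)\ge4\gamma\rho$. Each $\chi\in\{\varphi,2\varphi,\tilde\varphi\}$ has $|\chi(x)|\le2\rho$. Hence all three functions $h=\psi_i+\gamma\chi$ are at least $2\gamma\rho$ at $x$.

For almost every $x$ we may sum \eqref{eq:hess} over the three summands. Drop the terms with $\nabla^2\psi_i\succeq0$. Apply $(y_2-y_1)^2+(y_3-y_1)^2\le4(y_1^2+y_2^2+y_3^2)$ to the three numbers $\ip{\nabla h}v$, where $v$ is a unit vector. This yields
\[
\frac{2}{\gamma^2}\,v^\top\nabla^2f_i\,v\ \ge\
\Bigl[\ip{\nabla\varphi}v^2+\rho\,v^\top\nabla^2\varphi\,v\Bigr]
+\Bigl[\ip{\nabla(\tilde\varphi-\varphi)}v^2+\rho\,v^\top\nabla^2\tilde\varphi\,v\Bigr].
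\]
Both brackets are nonnegative. If $\rho\ge\frac18$, then $\sqrt{1+\|x\|^2}\le2+\rho\le17\rho$, and \eqref{eq:phi} shows that the first bracket is at least $1/17$. If $\rho<\frac18$, let $u=(x-x^*)/\rho$. The second bracket is then at least $c_0^2\ip uv^2+c_0(1-\ip uv^2)\ge c_0^2$.

The remaining components are convex, so $\nabla^2F_S\succeq c\gamma^2\mathrm{Id}$ almost everywhere. Since $\nabla F_S$ is Lipschitz, this implies strong convexity.
\end{proof}

Call a point $x$ \emph{uninformative} if $\|x-x^*\|>\frac14$ and its projections onto $P^0$ and $P$ coincide. At such a point, $f_i$ and $f_i^0$ have the same value and gradient for every $i$.

\begin{lem}\label{lem:hide}
Each fixed $x\in\R^n$ is uninformative with probability at least $1-3e^{-c_1D}$, where $c_1=10^{-6}/2$.
\end{lem}

\begin{proof}
For fixed $v$, the variable $\ip v{\sigma x^*}$ is a sum of $D$ independent centered terms, one per block. The range of a term has length at most $\sqrt2$ times the Euclidean norm of $v$ on that block, and at most $2\|v\|_\infty$. Hoeffding's inequality gives
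\begin{align}
\mathbb P\bigl(\ip v{x^*}\ge\tfrac12\bigr)&\le e^{-\sigma^2/4}\le e^{-c_1D}&&\text{if }\|v\|=1,\label{eq:h2}\\
\mathbb P\bigl(\ip v{x^*}\ge\tfrac D{1000\sigma}\bigr)&\le e^{-c_1D}&&\text{if }\|v\|_\infty\le1.\label{eq:h1}
\end{align}
The event $\|x-x^*\|\le\frac14$ implies $x\neq0$ and $\ip{x/\|x\|}{x^*}\ge\frac12$, so it is covered by \eqref{eq:h2}.

Let $y$ be the projection of $x$ onto $P^0$. It is also the projection onto $P$ if $\ip{x-y}{x^*-y}\le0$. The normal cone of $P^0$ at $y$ is the sum of the normal cones of its two defining balls. Thus $x-y$ is a nonnegative combination of at most two vectors: a unit vector $v_1$ with $\ip{v_1}y=\frac12$, and a vector $v_2\in[-1,1]^n$ with $\ip{v_2}y=D/(1000\sigma)$. These vectors do not depend on $Z$. Apply \eqref{eq:h2} to $v_1$ and \eqref{eq:h1} to $v_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1 (The instance is valid).}
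Suppose $r\le m/2$, so that $t\le C\ell$. Take $D=\lfloor c_2\min\{\beta r,\cE\}\rfloor$ for a small absolute constant $c_2\le1/22$. We prove the theorem with $c=c_1c_2$; it is trivial if $D=0$. By Lemmas~\ref{lem:smooth} and~\ref{lem:strong}, the ratio of the smoothness and subset strong convexity constants is at most
\[
C/\gamma^2\le CD\ell/\beta^2\le\kappa,
\]
provided $c_2$ is small enough. Multiplying all functions by an absolute constant makes $L=1$.

The expected number of incompatible indices is at most $mt/N\le s/10$. So with probability at least $9/10$ there are $m-s$ compatible indices, and Assumption~\ref{as:model} holds with these as $G$.

\textbf{Step 2 (Few queries reveal nothing).}
Consider an algorithm that makes at most $Q$ queries and succeeds with probability at least $1/2$ on every valid instance. Fix its random seed and run it on $(f_i^0)$. The query points and the output are at most $Q+1$ points that do not depend on $Z$. If all of them are uninformative, the run on $(f_i)$ is identical, and its output is farther than $1/4$ from $x^*$. Averaging over the seed and using Lemma~\ref{lem:hide},
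\[
\tfrac9{10}\cdot\tfrac12\le3(Q+1)e^{-c_1D}.
\]
Since $0.15\,e^{-c_1}\ge1/8$, this proves the theorem for $r\le m/2$.

\textbf{Step 3 (Large thresholds).}
If $r>m/2$, use the construction with the same $s$ and with
\[
m'=2(m-r),\qquad r'=m-r,\qquad\kappa'=\kappa r'/r .
\]
(If $\kappa'<1$, then $D=0$ and the resulting bound is trivial.) Append $m-m'=2r-m$ zero functions as good components. Any $r$ good components include at least $r'$ from the construction, so their average has strong convexity at least $r'/(r\kappa')=1/\kappa$. Larger subsets inherit this by averaging. With $\beta'=s/m'$, and using $\ell\ge(m-r)/m$,
\[
\beta'r'=\frac s2\ge\frac{\beta r}2,\qquad
\frac{\beta'^2\kappa'}{\ln(m'/r')}\ge\frac{s^2\kappa}{4r(m-r)}\ge\frac\cE4 .
\]
The theorem follows with $c=c_1c_2/4$.
\end{proof}

Since $2sr/(m-r)\le4\beta r$ for $r\le m/2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} combine as follows.

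\begin{cor}[Tight exponent]\label{cor:tight}
Suppose Assumption~\ref{as:regime} holds, and either $r\le m/2$ or $\cE\le\beta r$. Then
\[
c\min\{\beta r,\cE\}-\ln8\ \le\ \ln(\mathsf Q+1)\ \le\ C_\delta\bigl(\min\{\beta r,\cE\}+\ln(m\kappa)\bigr).
\]
In particular, for fixed $\delta$ and any family of parameters with $r\le m/2$, we have $\mathsf Q\le(m\kappa)^{O(1)}$ if and only if
\[
\beta=O\Bigl(\sqrt{\frac{\ln(m/r)\ln(m\kappa)}\kappa}+\frac{\ln(m\kappa)}r\Bigr).
\]
\end{cor}

For example, take $m=\kappa^2$, $r=m/2$ and $\beta=\kappa^{-1/4}$. The complexity is $\exp(\Theta(\kappa^{1/2}))$, while the two elementary strategies from the introduction have exponents $\kappa^{7/4}$ and $\kappa^{3/4}\log\kappa$.

\subsection{Analysis of the running time}\label{sec:time}

Algorithm~\ref{alg:main} stores one point per hypothesis. At the price of logarithmic factors in the exponent, this enumeration can be avoided. The reason is that outliers can cancel the good gradients only if one of them is strongly aligned with the error. Reversing that outlier's step then makes a large amount of progress.

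\begin{thm}\label{thm:time}
Under Assumptions~\ref{as:regime} and~\ref{as:model}, for every $\epsilon\in(0,R)$, a deterministic algorithm finds a point within $\epsilon$ of $x^*$ using at most
\[
n\,(m\kappa)^{C_\delta\left(1+\beta^2\kappa\,m/(m-r)\right)}\bigl\lceil\log_2(R/\epsilon)\bigr\rceil
\]
queries and real arithmetic operations, including square roots.
\end{thm}

Since $m/(m-r)\le1+1/\ell$ and $\ell\le\ln m$, the cost per halving is at most $n\exp(C_\delta(1+\cE)\ln^2(m\kappa))$.

\begin{proof}
\textbf{Step 1 (A stopping rule).}
Put $u=m-r-2s$. Assumption~\ref{as:regime} gives $u\ge\delta s$ and $u\ge\delta(m-r)/3$. At a point $x$, query all components and let $h$ be the $(r+s)$-th smallest value of $a_i(x)$. Define
\[
\bar a_i:=\min\{a_i(x),h\},\qquad V:=\sum_{i=1}^m\bar a_i^2,\qquad V_G:=\sum_{i\in G}\bar a_i^2 .
\]
At least $u$ good indices have $\bar a_i=h$. Hence $V_G\ge uh^2$ and $V\le V_G+sh^2\le2V_G/\delta$. The $r$ smallest good values are not clipped, so Lemma~\ref{lem:basic}(iii) gives $V_G/|G|\ge\|x-x^*\|^2/\kappa$. As $|G|\ge m/2$, the condition $V\le m/(8\kappa)$ certifies $\|x-x^*\|\le\frac12$. We stop when it holds.

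\textbf{Step 2 (Some move makes progress).}
Suppose $V>m/(8\kappa)$, and set
\[
v:=\frac1{\sqrt{mV}}\sum_{i=1}^m\bar a_ie_i(x),\qquad
\eta_1:=\frac\delta{12\sqrt\kappa},\qquad
\eta_2:=\frac1{8s}\sqrt{\frac{\delta um}\kappa}.
\]
Then $\|v\|\le1$. By Lemma~\ref{lem:basic}(ii), the good indices contribute at least $V_G$ to $\sum_i\bar a_i\ip{e_i(x)}{x-x^*}$. If the outliers contribute at least $-V_G/2$, then
\[
\ip v{x-x^*}\ge\frac{V_G}{2\sqrt{mV}}\ge\frac\delta4\sqrt{\frac Vm}\ge\eta_1 .
\]
In that case the \emph{forward move} $x-\eta_1v$ decreases $\|x-x^*\|^2$ by at least $\eta_1^2$. Otherwise some outlier $i$ has
\[
\ip{e_i(x)}{x^*-x}\ge\frac{V_G}{2sh}\ge\frac{\sqrt{uV_G}}{2s}\ge\eta_2 .
\]
Then the \emph{reversed move} $x+\eta_2e_i(x)$ decreases $\|x-x^*\|^2$ by at least $\eta_2^2$.

\textbf{Step 3 (Search).}
It follows that some sequence of at most $n_1=\lfloor\eta_1^{-2}\rfloor$ forward moves and $n_2=\lfloor\eta_2^{-2}\rfloor$ reversed moves leads from $0$ to a point where we stop. There are at most $(n_1+1)^{n_2+1}(m+1)^{n_2}$ such sequences, and
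\[
n_1\le\frac{144\kappa}{\delta^2},\qquad n_2\le\frac{192}{\delta^2}\cdot\frac{\beta^2\kappa\,m}{m-r}.
\]
A depth-first search costs $m$ queries and $O(mn)$ operations per sequence. Rescale and repeat.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

When the structural condition for quantile-based loss filtering fails, the problem remains solvable, and its worst-case cost is governed by $\min\{\beta r,\beta^2\kappa/\ln(m/r)\}$. As long as the second term is the smaller one, the two parameters of subset strong convexity affect the exponent only through $\kappa/\ln(m/r)$.

Three questions remain. First, our bounds need not match when $r/m\to1$ and $\cE\gg s$, or when $\delta\to0$. Second, we do not know whether the logarithmic factors in Theorem~\ref{thm:time} can be removed; in particular, the gain from a threshold $r\ll m$ is established only for queries. Third, our methods inspect all $m$ components. It would be useful to obtain the same exponent from small random samples, as Q$k$L-SGD uses, with no polynomial factor in $m$.

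\begin{thebibliography}{99}\small
\bibitem{ABCS} D.~Adil, J.~B{\l}asiok, H.~Chen and D.~N.~Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.
\bibitem{ABMT} K.~Adiprasito, I.~B\'ar\'any, N.~Mustafa and T.~Terpai. Theorems of Carath\'eodory, Helly, and Tverberg without dimension. \emph{Discrete Comput.\ Geom.}, 2020.
\bibitem{AG} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann.\ Probab.}, 1976.
\bibitem{AGGPR} Y.~Allouah, R.~Guerraoui, N.~Gupta, R.~Pinot and G.~Rizk. Robust distributed learning: tight error bounds and breakdown point under data heterogeneity. \emph{NeurIPS}, 2023.
\bibitem{BGKKLS} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz and M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 2001.
\bibitem{DKM} I.~Diakonikolas, D.~Kane and P.~Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. \emph{NeurIPS}, 2019.
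\bibitem{FB} M.~Fischler and R.~Bolles. Random sample consensus. \emph{Commun.\ ACM}, 1981.
\bibitem{GV} N.~Gupta and N.~Vaidya. Fault-tolerance in distributed optimization: the case of redundancy. \emph{PODC}, 2020.
\bibitem{HMR} J.~Haddock, A.~Ma and E.~Rebrova. Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040, 2026.
\bibitem{HNRS} J.~Haddock, D.~Needell, E.~Rebrova and W.~Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. \emph{SIAM J.\ Matrix Anal.\ Appl.}, 2022.
\bibitem{LW} N.~Littlestone and M.~Warmuth. The weighted majority algorithm. \emph{Inform.\ and Comput.}, 1994.
\bibitem{LS} P.~Long and R.~Servedio. Learning large-margin halfspaces with more malicious noise. \emph{NIPS}, 2011.
\bibitem{NY} A.~Nemirovsky and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
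\bibitem{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{SWS} V.~Shah, X.~Wu and S.~Sanghavi. Choosing the sample with lowest loss makes SGD robust. \emph{AISTATS}, 2020.
\end{thebibliography}

\end{document}
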